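# Quantum Tensor Singular Value Decomposition for Knowledge Graphs of Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge graph is a binary three-way tensor, and its singular vectors serve as embeddings of entities and predicates. Earlier polylogarithmic quantum methods decompose a matrix flattening of this tensor and rely on low rank. We give a quantum algorithm for the tensor problem itself. For an arbitrary real tensor, it samples a stable singular triple, that is, a nondegenerate local maximum of the trilinear form, with probability proportional to the squared singular value. It then outputs any number of copies of that triple. No low rank, orthogonality, or gap between singular values is assumed. The runtime is polylogarithmic in the dimension when the condition number is bounded and the stable triples carry a constant share of the squared norm. The dependence on the condition number is exponential in general, and polynomial for tensors close to having an orthogonal decomposition. The main tool is a cloning theorem: one copy of a stable singular vector can be turned into arbitrarily many, with a probability that depends on neither their number nor the dimension. The algorithm cannot be dequantized.

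## 1 Introduction

Knowledge graphs store facts as triples *(subject, predicate, object)*. The facts form a tensor $\chi\in\{0,1\}^{d_1\times d_2\times d_3}$, and a factorization of $\chi$ assigns latent features to every entity and predicate. Because the dimensions are large, one would like to reach these features in time polylogarithmic in $d=d_1+d_2+d_3$.

Ma and Tresp [1] proposed a quantum tensor singular value decomposition (SVD) for this setting. They assume that $\chi$ is close to a short sum of completely orthogonal rank-one terms, and they apply quantum principal component analysis [2] to a flattening of the observed tensor. They ask whether classical sampling can match a polylogarithmic runtime on tensor data.

A flattening reveals the tensor singular vectors only in special cases. They are lost when singular values coincide, and missing facts can change the singular vectors of the flattening entirely. At high rank there is a further obstacle: two runs of a quantum sampler almost never return the same vector, so repetition does not supply the copies needed to study it. This leads to four questions.

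(1) What replaces the tensor SVD for a tensor that has none? (2) Can a quantum computer produce many copies of one singular vector out of exponentially many? (3) Can it recognize success and control the output distribution? (4) Can a classical algorithm do the same?

The first part of this paper answers (1) with *stable singular triples*. These are the terms of the tensor SVD when it exists, and they persist under noise of small spectral norm. The second part answers (2) and (3). Theorem 1 is an analogue of quantum principal component analysis for the stable triples of every three-way tensor. Theorem 3 gives a faster algorithm under the approximation hypothesis of [1], with the rank bound removed. Theorem 4 answers (4) in the negative.

### 1.1 Related Work

Low-rank matrix algorithms such as quantum recommendation systems [3] have been dequantized [4, 5]. The same techniques apply to the singular value projection of a low-rank flattening. Quantum algorithms for spiked tensors [6, 7, 8] use the tensor structure, but give polynomial speedups. Quantum gradient descent for polynomials [9] consumes copies of its iterate, so its cost is exponential in the number of steps. Classical methods for nearly orthogonal tensors [10, 11, 12] take time polynomial in the dimension. We know of no earlier polylogarithmic algorithm for singular vectors of general tensors of unbounded rank.

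Several ideas below come from other work. Coecke, Pavlovic and Vicary [13] identified exactly orthogonal tensors with maps that copy a basis, and Hastings [6] studied tensors through Hamiltonians on the symmetric subspace. Our filter adapts the combination of truncation and Chebyshev polynomials used for area laws [14]. Our verification uses the conditioning argument of [15, 16], together with a bound on random contractions as in [11]. The example behind Theorem 4 is abelian Fourier sampling [17, 18], and its classical lower bound follows Shoup [19].

## 2 Tensor Singular Value Decomposition

**Notation.** For $\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$ write $\mathcal A(u,v,w)=\sum\mathcal A_{ijl}u_iv_jw_l$. The spectral norm $\|\mathcal A\|_\sigma$ is the maximum of this form over unit vectors. The three flattenings are the linear maps $u\mapsto\mathcal A(u,\cdot,\cdot)$, $v\mapsto\mathcal A(\cdot,v,\cdot)$ and $w\mapsto\mathcal A(\cdot,\cdot,w)$.

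Let $\alpha$ bound their operator norms, let $0<\tau\le\alpha$ be a threshold, and define the condition number $\kappa=\alpha/\tau$. The letters $c,C$ denote positive absolute constants, and $\tilde O(\kappa^7)$ means $O(\kappa^7\log^3 2\kappa)$.

**Tensor SVD.** A tensor SVD is an expression $\mathcal X=\sum_i\sigma_i\,u_i\otimes v_i\otimes w_i$ with $\sigma_i>0$ and orthonormal vectors in each mode. Most tensors have none, so we use the variational notion of a singular vector [20].

**Definition 1.** Unit vectors $(u,v,w)$ form a *singular triple* with singular value $\sigma>0$ if
$$\mathcal A(\cdot,v,w)=\sigma u,\qquad \mathcal A(u,\cdot,w)=\sigma v,\qquad \mathcal A(u,v,\cdot)=\sigma w .$$
The triple is *$\tau$-stable* if $\sigma\ge\tau$ and, for all $\xi=(\xi_1,\xi_2,\xi_3)$ with $\xi_1\perp u$, $\xi_2\perp v$, $\xi_3\perp w$,
$$2\big[\mathcal A(\xi_1,\xi_2,w)+\mathcal A(\xi_1,v,\xi_3)+\mathcal A(u,\xi_2,\xi_3)\big]\le(\sigma-\tau)\|\xi\|^2. \tag{1}$$
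We identify triples with the same product $u\otimes v\otimes w$. The set of $\tau$-stable triples is $\mathcal S_\tau$.

Condition (1) says that the Hessian on the product of spheres is at most $-\tau$. It does not compare different singular values.

**Lemma 1.** *Let $\mathcal X$ have a tensor SVD.*

*(a) Its $\tau$-stable triples are exactly its terms with $\sigma_i\ge\tau$.*

*(b) Suppose $\nu=\|\mathcal A-\mathcal X\|_\sigma\le c\tau/\kappa$. Each term of $\mathcal X$ with $\sigma_i\ge2\tau$ is within $O(\nu/\tau)$ of a $\tau$-stable triple of $\mathcal A$. Each $\tau/2$-stable triple of $\mathcal A$ is within $O(\nu/\tau)$ of a term of $\mathcal X$.* (Proof in Appendix A.1.)

**Symmetric form.** Split $\mathbb R^d$ into three blocks, and let $\mathcal T$ be the symmetric tensor with $\mathcal T(z,z,z)=\mathcal A(z_1,z_2,z_3)/\alpha$. Write $T_z$ for the matrix $\mathcal T(z,\cdot,\cdot)$ and $T_a=T_{e_a}$. The flattening of $\mathcal T$ is
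$$\Delta z=\sum_a T_az\otimes e_a,\qquad \Delta^\dagger(y\otimes z)=T_yz .$$
It is an average of six contractions. Hence $\sum_aT_a^2=\Delta^\dagger\Delta\preceq I$ and $\|T_z\|_F\le\|z\|$.

For a real unit vector $z$ put $\lambda_z=\mathcal T(z,z,z)$ and $Q_z=I-zz^\top$. The *margin* of $z$ is the least eigenvalue of $\lambda_zI-2Q_zT_zQ_z$. An *eigenvector* is a real unit vector $x$ with $T_xx=\lambda_xx$. Let $\mathcal E_b$ be the set of eigenvectors of margin at least $b$. From now on,
$$g=1/(6\sqrt3\,\kappa).$$

The eigenvectors with $\lambda_x>0$ are the vectors $x=(u,v,w)/\sqrt3$ formed from singular triples, and $\lambda_x=\sigma/(3\sqrt3\alpha)$. Each triple gives four of them, by changes of sign. On the span of the three blocks of $x$, the matrix $T_x$ has eigenvalues $\lambda_x,-\lambda_x/2,-\lambda_x/2$. On the complement, the quadratic form of $6\sqrt3\alpha T_x$ is the left side of (1). Therefore $\mathcal S_\tau$ corresponds to $\mathcal E_{2g}$, and $\mathcal S_{\tau/2}$ corresponds to $\mathcal E_g$.

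**Lemma 2.** *The following hold for every symmetric tensor of spectral norm at most $2$.*

*(a) If $z$ has margin $b>0$ and $\zeta=\|T_zz-\lambda_zz\|\le cb^2$, then some $x\in\mathcal E_{2b/3}$ is within $4\zeta/b$ of $z$.*

*(b) Distinct $x,x'\in\mathcal E_g$ satisfy $|\langle x,x'\rangle|\le1-cg^2$. In particular, $\mathcal E_g$ is finite.* (Proof in Appendix A.1.)

## 3 Quantum Algorithm for Knowledge Graphs of Any Rank

### 3.1 Quantum Access and Subroutines

We write $x^m=x^{\otimes m}$ and $[x]=|x\rangle\langle x|$. Distances between mixed states are in trace norm. A *block-encoding* of a contraction $B$ is a circuit that applies $B$ when its ancillas start and end in $|0\rangle$. Measuring the ancillas implements $\rho\mapsto B\rho B^\dagger$ with a success flag. States are left unnormalized, so their trace is the success probability.

We assume that we can prepare $|\mathcal A\rangle=\mathcal A/\|\mathcal A\|_F$, and that we have block-encodings of the three flattenings divided by $\alpha$, with inverses and controls. Time counts these calls and elementary gates.

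The qRAM tree structures of [21, 22] provide this access at polylogarithmic cost. For each flattening, the normalization can be the geometric mean of the largest absolute row sum and the largest absolute column sum. For a knowledge graph one may therefore take $\alpha=\sqrt{D_1D_2}$, where $D_1$ bounds the number of facts sharing one index and $D_2$ the number sharing two. This can be far below $\|\chi\|_F$.

This access gives a block-encoding of $\Delta$. Keeping one of the three registers of $|\mathcal A\rangle$, chosen at random, gives the state
$$\rho_0=\frac{\Delta^\dagger\Delta}{\|\mathcal T\|_F^2}\succeq\frac{\Delta^\dagger[x^2]\Delta}{\|\mathcal T\|_F^2}=\frac{\lambda_x^2}{\|\mathcal T\|_F^2}[x]\qquad\text{for every eigenvector }x. \tag{2}$$

Products and averages of block-encoded operators are block-encoded. This includes the projector $P_m$ onto the symmetric subspace of $m$ registers and the projector $P_-=(I-\mathrm{SWAP})/2$. A Hadamard test gives a $\pm1$ outcome with mean $\operatorname{Re}\operatorname{tr}(\rho B)$.

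We also use quantum singular value transformation [23]. If a real polynomial of degree $D$ is even or odd and bounded by $1$ on $[-1,1]$, then applying it to the singular values of $B$ gives an operator block-encoded with $O(D)$ calls.

**Lemma 3.** *With $O(g^{-1}\log(2/\delta'))$ calls to a block-encoding of $B$, one can block-encode a contraction $B'$ with the following property. If unit vectors $a,b$ satisfy $\|Ba-\lambda b\|\le\delta$ and $\|B^\dagger b-\lambda a\|\le\delta$ for some $\lambda\ge g$, then $\|B'a-b\|$ and $\|B'^\dagger b-a\|$ are at most $2\delta'+6\delta/g$.*

*Proof.* By [23] there is an odd polynomial $s$ of this degree with $|s|\le1$ on $[-1,1]$ and $s\ge1-\delta'$ on $[g/2,1]$. Let $B'$ be the resulting transform. Then $|s(t)-1|\le\delta'+4|t-\lambda|/g$ on $[-1,1]$. Apply this bound to the Hermitian matrix $\begin{pmatrix}0&B^\dagger\\ B&0\end{pmatrix}$ and the vector $(a,b)$. ∎

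### 3.2 Quantum Tensor Singular Value Decomposition

**Theorem 1.** *Let $\mathcal A$ be any real three-way tensor with $\sum_{\mathcal S_\tau}\sigma^2\ge\beta\|\mathcal A\|_F^2$, where $0<\beta\le1$. Given $\tau,\beta,k,\epsilon$, Algorithm 1 outputs a state within $\epsilon$ of*
$$\frac1Z\sum_{i\in\mathcal S_{\tau/2}}a_i\,\sigma_i^2\;[u_i\otimes v_i\otimes w_i]^{\otimes k}.$$
*Here $0\le a_i\le1$, $a_i=1$ on $\mathcal S_\tau$, and $Z$ normalizes the state. The runtime is*
$$2^{\tilde O(\kappa^7)}\,\mathrm{poly}(\log d,\,k,\,1/\epsilon,\,1/\beta).$$

The algorithm turns the single register $\rho_0$ into many copies of an eigenvector, tests them, and corrects the probabilities by rejection. None of its circuits depends on the eigenvector.

**Filtering.** The first step is to remove small errors from many copies of $x\in\mathcal E_g$. Call a register *excited* if it lies in $x^\perp$. Let $\Pi_x$ project onto the states of $m$ registers with at most $g^2m/100$ excitations.

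**Lemma 4.** *Let $0<\delta<1$ and $m\ge Cg^{-6}\log^2(2/\delta)$. In time $\mathrm{poly}(m,\log d)$ one can block-encode a Hermitian contraction $F_m=P_mF_mP_m$ such that, for every $x\in\mathcal E_g$,*
$$F_mx^m=x^m,\qquad\|F_m\Pi_x-[x^m]\|\le\delta .$$

*Proof.* Let $K=P_-(\Delta^\dagger\otimes I)$, which maps three registers to two. Put $H=P_m(K^\dagger K\otimes I)P_m$, so that $0\preceq H\preceq I$. The eigenvector equation gives $Kx^3=0$, and hence $Hx^m=0$. For $\xi\perp x$,
$$K(x\otimes x\otimes\xi+x\otimes\xi\otimes x+\xi\otimes x\otimes x)=P_-\big(x\otimes(\lambda_x-2T_x)\xi\big), \tag{3}$$
which has norm at least $g\|\xi\|/\sqrt2$.

Let $\Psi$ be a symmetric unit vector whose number $j$ of excitations lies between $1$ and $L=g^2m/50$. Let $\bar j$ be the mean of $j$. Given $j$, the probability that only the third of the first three registers is excited equals
$$\frac{j(m-j)(m-j-1)}{m(m-1)(m-2)}\ge\frac j{2m}.$$
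The probability that at least two of them are excited is at most $3j^2/m^2\le3Lj/m^2$. Split $\Psi$ according to the number of excitations in these three registers. By symmetry, (3) applies to the part with one excitation, so
$$\|(K\otimes I)\Psi\|\ge\sqrt{\bar j/m}\,\Big(\frac g2-\sqrt{3L/m}\Big)\ge\frac g{4\sqrt m}=:\theta .$$
Let $H'$ be the compression of $H$ to symmetric states with at most $L$ excitations. We have shown that $H'$ has kernel spanned by $x^m$, and that its other eigenvalues lie in $[\theta^2,1]$.

Take the Chebyshev polynomial of degree $D$ for the interval $[\theta^2,1]$, scaled to a polynomial $f$ with $f(0)=1$. It satisfies $|f|\le1$ on $[0,1]$ and $|f|\le2e^{-2\theta D}$ on $[\theta^2,1]$. Choose $D=\lceil\ln(2/\delta)/(2\theta)\rceil$ and set $F_m=f(H)P_m$. The factor $f(H)$ is an even singular value transform of $(K\otimes I)P_m$.

The hypothesis on $m$ gives $3D\le g^2m/100$. Each application of $H$ changes the number of excitations by at most three. Thus $f(H)$ and $f(H')$ agree on symmetric vectors in the range of $\Pi_x$. Since $P_m$ commutes with $\Pi_x$, the claim follows. ∎

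The operator $H$ itself need not have a useful gap. The degree of the filter grows only as $\sqrt m$, so it never leaves the region where the gap was proved.

**Growth.** The second step turns sufficiently many copies into arbitrarily many.

**Lemma 5.** *Let $0<\eta<1$ and $M\ge m\ge m_0(\eta):=\lceil Cg^{-6}\log^2(1/(g\eta))\rceil$. In time $\mathrm{poly}(M,\log d)$ one can block-encode a contraction $W$ with $\|Wx^m-x^M\|\le\eta$ for all $x\in\mathcal E_g$.*

*Proof.* For $m\le n<M$, let $B_n=F_{n+1}(\Delta\otimes I)$, using a filter of accuracy $\delta_n=g\eta/(8n^2)$. Lemma 4 applies when the constant in $m_0$ is large enough.

We have $B_n^\dagger x^{n+1}=\lambda_xx^n$ exactly. The vector $\Delta x\otimes x^{n-1}$ has at most two excitations and has overlap $\lambda_x$ with $x^{n+1}$. Hence $\|B_nx^n-\lambda_xx^{n+1}\|\le\delta_n$. Lemma 3, with $\delta'=\delta_n$, gives a contraction that sends $x^n$ to within $\eta/n^2$ of $x^{n+1}$. Compose these contractions. ∎

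**Seeding.** We start with only one copy. Applying $\Delta$ repeatedly produces $x^m$ with amplitude $\lambda_x^{m-1}$, but the errors of $W$ on the rest of the state could cancel so small an amplitude. We prevent this by discarding registers, using the operation
$$\mathcal G(\rho)=\tfrac12\Big(\rho+\sum_aT_a\rho T_a\Big).$$
With probability one half it does nothing. Otherwise it applies $\Delta$ and discards one output.

**Theorem 2 (Cloning).** *There is an explicit $p_0=2^{-\tilde O(\kappa^7)}$ with the following property. For every $M\ge m_0(1/4)$ there is a quantum operation $\Phi$, running in time $\mathrm{poly}(M,\log d)$, such that*
$$\langle x^M|\Phi([x])|x^M\rangle\ge p_0\qquad\text{for all }x\in\mathcal E_g .$$
*Its Hilbert–Schmidt adjoint $\Phi^*$ is a quantum operation of the same cost.*

*Proof.* Let $m=m_0(1/4)$ and $\ell=\lceil4g^{-1}\ln(8m/g)\rceil$. Repeat the following $m-1$ times: apply $\Delta$ to the last register, then apply $\mathcal G^\ell$ to each of its two outputs. Finish with $W$ from Lemma 5, with $\eta=1/4$. This defines $\Phi$. It is composed of block-encoded contractions and the self-adjoint map $\mathcal G$, which proves the claim about $\Phi^*$.

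Fix $x$ and write $\lambda=\lambda_x$. The Kraus operators of $\mathcal G$ are $I/\sqrt2$ and $T_a/\sqrt2$. The matrix $G=(I+T_x)/2$ is their combination with the unit coefficient vector $(1,x)/\sqrt2$. Hence $G$ belongs to some Kraus representation of $\mathcal G$. Keeping only this Kraus operator can only lower the probability we are bounding.

The matrix $G$ has eigenvalue $\gamma=(1+\lambda)/2$ on $x$. On $x^\perp$ we have $-I\preceq T_x\preceq\lambda/2$, so its other eigenvalues lie in $[0,(1-g/4)\gamma]$. Also $[x^2]\Delta=\lambda|x^2\rangle\langle x|$. Therefore
$$\Big\|\frac{(G^\ell\otimes G^\ell)\Delta}{\lambda\gamma^{2\ell}}-|x^2\rangle\langle x|\Big\|\le\frac{e^{-g\ell/4}}g\le\frac1{8m}.$$
After $m-1$ rounds, the retained branch is $(\lambda\gamma^{2\ell})^{m-1}(x^m+e)$ with $\|e\|\le\exp(1/8)-1<1/4$. The error is now small relative to the amplitude, and $|\langle x^M|W(x^m+e)\rangle|\ge1/2$. Take $p_0=\frac14(g4^{-\ell})^{2m}$. ∎

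The theorem also bounds the number of stable triples of a tensor.

**Corollary 1.** *We have $|\mathcal E_g|\le d/p_0$ and $\sum_{\mathcal S_\tau}\sigma^2\le2^{\tilde O(\kappa^7)}\|\mathcal A\|_F^2$.*

*Proof.* By Lemma 2(b), the vectors $x^M$ become orthonormal as $M\to\infty$. Apply Theorem 2 to the inputs $I/d\succeq[x]/d$ and (2), and sum over $x$. ∎

**Verification.** The output of $\Phi$ may also contain saddle points and highly entangled states. The next test rejects them.

**Lemma 6.** *For every $t$ and $\eta$, and every $M\ge 2^{O(\kappa^2\log2\kappa)}\mathrm{poly}(t,\log d,1/\eta)$, there is a test on the first $M-t$ of $M$ registers, running in time $\mathrm{poly}(M,\log d)$, with the following properties.*

*(a) It accepts $x^M$ with probability at least $1-\eta$ for every $x\in\mathcal E_{2g}$.*

*(b) For every permutation-invariant input, the accepted state of the last $t$ registers is within $\eta$ of $\sum_{x\in\mathcal E_g}q_x[x^t]$, for some $q_x\ge0$ of sum at most one.* (Proof in Appendix A.2.)

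**Correcting the probabilities.** Put $p_x=\langle x^M|\Phi(\rho_0)|x^M\rangle$. By (2) and Theorem 2,
$$\pi_x:=\|\mathcal T\|_F^2\,p_x=\operatorname{tr}\big(\Delta\,\Phi^*([x^M])\,\Delta^\dagger\big)\ge p_0\lambda_x^2 . \tag{4}$$
Although $p_x$ may be of order $1/d$, the number $\pi_x$ is bounded below independently of $d$. It is the success probability of running $\Phi^*$ and then $\Delta$ on $x^M$, so it can be estimated from copies of $x$. So can $\lambda_x^2=\|\Delta^\dagger x^2\|^2$.

> **Algorithm 1: Quantum tensor SVD.** Restart whenever a step fails.
>
> 1. Prepare $\rho_0$.
> 2. Apply $\Phi$ and then $F_M$.
> 3. Run the test of Lemma 6 and keep the last $t$ registers.
> 4. Use Lemma 5 to obtain enough copies for the remaining steps.
> 5. Estimate $\lambda_x^2$ and $\pi_x$. Continue with probability $\min\{1,p_0\lambda_x^2/\pi_x\}$, evaluated at the estimates.
> 6. Measure the block label of $O(k+\log(1/\epsilon))$ copies. Output $k$ copies from each block.

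*Proof of Theorem 1.* Put $\eta=c\epsilon\beta p_0$ and $\delta=\eta p_0/d$. Corollary 1 gives $|\mathcal E_g|\delta\le\eta$. Choose $t=m_0(\eta)+\lceil Cg^{-2}\log(1/\delta)\rceil$. Then
$$(1-g^2/100)^t\le\delta^2,\qquad|\langle x,x'\rangle|^t\le\delta\quad(x\ne x'\in\mathcal E_g).$$
In particular, $\sum_x[x^t]\preceq2I$ and $\sum_xp_x\le2$. Choose $M$ as required by Lemma 6, and by Lemma 4 with accuracy $\delta$.

Let $E_x=I\otimes[x^t]$. A symmetric unit vector with more than $g^2M/100$ excitations passes $E_x$ with probability at most $(1-g^2/100)^t$. Together with Lemma 4, this gives
$$\|E_xF_M-[x^M]\|\le2\delta .$$
Let $\rho$ be the state accepted in step 3, and let $a_x$ be the probability that the test accepts $x^M$. The test and $E_x$ act on different registers, so
$$|\langle x^t|\rho|x^t\rangle-a_xp_x|\le4\delta .$$
The output of $F_M$ is symmetric, so Lemma 6(b) applies. With the overlap bounds it gives $\sum_x|\langle x^t|\rho|x^t\rangle-q_x|\le3\eta$. Hence $\rho$ is within $8\eta$ of $\sum_xa_xp_x[x^t]$.

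Step 4 adds error $O(\eta)$. By (4), $\mathrm{poly}(M,\kappa,1/\eta)$ copies give both estimates in step 5 to relative error $\eta$, except with probability $\eta$. The state of the $k'$ copies left after step 5 is therefore within $O(\eta)$ of
$$p_0\sum_{x\in\mathcal E_g}a_x\frac{\lambda_x^2}{\|\mathcal T\|_F^2}[x^{k'}].$$
By Lemma 6(a), replacing $a_x$ by $1$ on $\mathcal E_{2g}$ costs another $O(\eta)$.

We have $\|\mathcal T\|_F^2=\|\mathcal A\|_F^2/(6\alpha^2)$. The four eigenvectors of triple $i$ thus have total weight $\frac89p_0a_i\sigma_i^2/\|\mathcal A\|_F^2$, where $a_i$ is the average of their $a_x$. A run succeeds with probability $\Omega(p_0\beta)$, and conditioning on success increases the error to $O(c\epsilon)$. Step 6 yields $k$ copies of each of $u_i,v_i,w_i$, except with probability $\epsilon/10$. Stopping after $O(\log(2/\epsilon)/(p_0\beta))$ runs gives the stated error and time. ∎

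The exponential cost disappears under the hypothesis of [1], even without a bound on the rank. In the next theorem the error does not grow with $k$.

**Theorem 3.** *Suppose $\|\mathcal A-\mathcal X\|_F\le\epsilon\|\mathcal X\|_F$ with $0<\epsilon\le1/2$, where $\mathcal X$ has a tensor SVD of any rank with all $\sigma_i\ge2\tau$. Put $q_i=\sigma_i^2/\|\mathcal X\|_F^2$. In time $\mathrm{poly}(\log d,k,\kappa,\log(1/\epsilon))$ one can prepare a state within $O(\kappa^7\epsilon\log^2(\kappa/\epsilon))$ of*
$$\sum_{i\in I}q_i\,[\tilde u_i\otimes\tilde v_i\otimes\tilde w_i]^{\otimes k}.$$
*Here $\sum_{i\notin I}q_i=O(\kappa^2\epsilon)$. Each $(\tilde u_i,\tilde v_i,\tilde w_i)$ is a $\tau$-stable triple of $\mathcal A$ within $O(\kappa\delta_i)$ of the $i$th term of $\mathcal X$, where $\sum_iq_i\delta_i^2\le3\epsilon^2$.* (Proof in Appendix A.3.)

## 4 Comparison with Classical Tensor SVD

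Let $N=2^n$ with $n\ge4$, and take bijections $f_1,f_2,f_3:\{1,\dots,N\}\to\mathbb F_2^n$. Declare $(\mathrm{s,p,o})$ to be a fact when $f_1(\mathrm s)+f_2(\mathrm p)+f_3(\mathrm o)=0$. Fourier expansion gives a tensor SVD of full rank:
$$\chi=\sqrt N\sum_{z\in\mathbb F_2^n}u_z\otimes v_z\otimes w_z,\qquad v_z(\mathrm p)=\frac{(-1)^{z\cdot f_2(\mathrm p)}}{\sqrt N},$$
with $u_z,w_z$ defined likewise. Here $\alpha=\tau=\sqrt N$, so $\kappa=\beta=1$.

Give both kinds of algorithm an oracle that completes any two indices to a fact. It supplies the quantum access of Section 3.1. A constant number of classical calls simulates an entry query, or a norm or sampling query to the tensor, a slice, or a fiber.

**Theorem 4.** *Consider the task of outputting the signs of $v_z(1),\dots,v_z(3n)$, up to a global sign, for some $z\ne0$. A quantum algorithm solves it with high probability in time $\mathrm{polylog}(N)$. Every classical algorithm with success probability $2/3$ needs $\Omega(\sqrt N)$ queries.* (Proof in Appendix A.4.)

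A dequantization of Theorem 1 in the sense of [4, 5] would answer entry queries to the sampled vector. Theorem 4 rules this out, whatever its dependence on $\kappa$.

On the complete graph the quantum task is ordinary Fourier sampling. Theorem 1 also handles the incomplete graph. As in [1], keep each fact with a fixed probability $p>0$ and rescale by $1/p$, obtaining $\hat\chi=\chi+\mathcal N$. Different subject slices of $\hat\chi$ have disjoint supports. They are therefore singular vectors of the flattening, and projecting one onto its singular subspaces returns only the observed slice or zero.

The noise is nevertheless small in spectral norm. Its predicate slices $\mathcal N_j$ are independent and have operator norm at most $1/p$. For unit $u,w$,
$$\|\mathcal N(u,\cdot,w)\|^2=(u\otimes u)^\top\Big(\sum_j\mathcal N_j\otimes\mathcal N_j\Big)(w\otimes w).$$
The mean of the middle matrix contributes at most $1/p$. Its deviation has norm $O(p^{-2}\sqrt{N\log N})$ with high probability, by the matrix Hoeffding inequality [24]. Hence $\|\mathcal N\|_\sigma=O((N\log N)^{1/4}/p)$.

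Take $\tau=\sqrt N/2$, $\kappa=2/p$ and $\beta=p^2/4$. For large $N$, Lemma 1 and Theorem 1 give, in polylogarithmic time, copies of a triple within $O((\log N/N)^{1/4}/p)$ of a term of the complete graph.

Finally, the exponential factor in Theorem 2 and Corollary 1 cannot be made polynomial. For $n\ge3$, let $\mathcal A(u,v,w)=\sum_{i<j\le n}w_{ij}(u_iv_j+u_jv_i)$. For unit $u,v$,
$$\|\mathcal A(u,v,\cdot)\|^2=1+\Big(1-\frac2n\Big)\langle u,v\rangle^2-2\sum_i\Big(u_iv_i-\frac{\langle u,v\rangle}n\Big)^2 .$$
Every $u=v\in\{\pm n^{-1/2}\}^n$ is a maximum. A tangent step $(\xi_1,\xi_2)$ lowers the value, to second order, by $(1-\frac2n)\|\xi_1-\xi_2\|^2+\frac2n\|\xi_1+\xi_2\|^2$. The optimal $w$ is $O(1)$-Lipschitz nearby, so these $2^{n-1}$ triples are $\Omega(1/n)$-stable. Since $\|\mathcal A\|_F\le n$, we have $\kappa=O(n^2)$, and the factor is at least $2^{\Omega(\sqrt\kappa)}$.

## 5 Conclusion

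The stable singular triples of an arbitrary three-way tensor can be sampled, verified and copied in time polylogarithmic in its dimension, provided the condition number is bounded and they carry a constant share of the squared norm. Neither the rank nor the gaps between singular values enter the cost, and no classical sampling algorithm has the same guarantee.

The result concerns embeddings and assumes quantum access to the data. We do not claim a speedup for link prediction. We also leave open the best dependence on $\kappa$, whose exponent we have not optimized.

## A Appendix

### A.1 Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 2.* Let $f(z)=\mathcal T(z,z,z)$. For a unit $\xi\perp z$ and $t\ge0$, Taylor's theorem gives
$$f(z\cos t+\xi\sin t)\le\lambda_z+3\zeta t-\tfrac32bt^2+Ct^3 .$$
If $\zeta=0$, take $x=z$. Otherwise the right side is below $\lambda_z$ at $t=4\zeta/b$. So $f$ has a maximum in the interior of the cap of this radius, and that point is an eigenvector. The margin is $O(1)$-Lipschitz, so it falls by $O(\zeta/b)\le b/3$. This proves (a).

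With $\zeta=0$, the same inequality shows that $x\in\mathcal E_g$ is the unique maximizer on a cap of radius $cg$. Two such points cannot lie in each other's caps. Also $f(x')-f(-x)\ge2g$. Hence $\|x\pm x'\|\ge cg$, which gives (b). ∎

*Proof of Lemma 1.* At a term of $\mathcal X$ the left side of (1) vanishes. Conversely, the vectors of a singular triple lie in the spans of the factors. Their coordinates satisfy
$$\sigma a_i^2=\sigma b_i^2=\sigma c_i^2=\sigma_ia_ib_ic_i .$$
If two of the $a_i$ are nonzero, choose $t_i$ with $\sum t_ia_i^2=0$ and $\sum t_i^2a_i^2>0$. Let $\xi$ have coordinates $(t_ia_i,t_ib_i,t_ic_i)$. The left side of (1) is then $2\sigma\|\xi\|^2$, so the triple is unstable. This proves (a), which is standard (compare [10]).

Passing between the symmetric forms of $\mathcal A$ and $\mathcal X$ changes every residual and margin by $O(\nu/\alpha)\le cg^2$. Part (b) follows from (a) and Lemma 2(a), applied in both directions. ∎

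### A.2 Proof of Lemma 6

**The test.** Choose $J=O(g^{-2}\log(1/g))$ with $(1+g^2/6)^Jg^2/25\ge3$. Put $\zeta=2^{-CJ}\eta^2/t$ and $\varphi_\lambda(\mu)=((1+\lambda\mu)/2)^J$. We use three observables, each the Hermitian part of a block-encoded contraction.

The first is
$$O_1=\sum_aT_a\otimes T_a=(I\otimes\Delta^\dagger)(\Delta\otimes I).$$

For the second, let $V_yz=P_-(y\otimes z)$. For real $y$ we have $V_y^\dagger V_y=\frac12(\|y\|^2I-yy^\top)$. Let $Z_j=\sum_aT_a^{(j)}\otimes V_{e_a}^{(0)}$, where superscripts name registers. This operator applies $\Delta$ to register $j$ and antisymmetrizes the new register with register $0$. Let $O_2$ be the Hermitian part of $Z_1^\dagger Z_2$.

For the third, apply $\Delta$ to register $0$. Apply $(I+O_1)/2$ between its first output and each of the registers $1,\dots,J$ in turn, and then apply $\Delta^\dagger$. Let $O_3$ be the Hermitian part of this operator. For a real unit $z$, with $z'=T_zz$,
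$$\langle z^{J+1}|O_3|z^{J+1}\rangle=\operatorname{tr}\Big[T_z^2\Big(\frac{I+T_{z'}}2\Big)^J\Big]=\lambda^2\varphi_\lambda(\lambda)+\sum_i\mu_i^2\varphi_\lambda(\mu_i)+O(J\|z'-\lambda z\|). \tag{5}$$
Here $\lambda=\lambda_z$, and the $\mu_i$ are the eigenvalues of $Q_zT_zQ_z$ on $z^\perp$. They satisfy $\sum\mu_i^2\le1$.

Estimate each $O_i$ by the mean $\hat O_i$ of $r=\lceil C\log^3d/(\zeta\eta)^2\rceil$ Hadamard tests on disjoint registers. Writing $\hat\lambda=\hat O_1^{1/2}$, accept if
$$\hat O_1\ge4g^2-\zeta,\qquad|\hat O_2|\le\zeta,\qquad\hat O_3\le\hat\lambda^2\varphi_{\hat\lambda}(\hat\lambda)+2\varphi_{\hat\lambda}(\hat\lambda/2-g). \tag{6}$$
It suffices to take $M\ge CJr+t$.

**Completeness.** Let $x\in\mathcal E_{2g}$. Then $\langle O_1\rangle=\lambda_x^2\ge4g^2$ and $\langle O_2\rangle=0$. All $\mu_i$ are at most $\lambda_x/2-g$, so by (5) the last condition in (6) holds with slack at least $2^{-J}$. Hoeffding's inequality proves (a).

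**Conditioning.** For (b), we may assume that the input has trace one. For the analysis only, choose $j$ uniformly from $\{0,\dots,r-1\}$ and measure $j$ further registers. On each, draw an independent standard Gaussian $h\in\mathbb R^d$ and measure the observable $T_h$.

The *record* consists of all test outcomes and all these choices and outcomes. Given the record, the unused registers are in a permutation-invariant state $\omega$. Write $\omega_1$ for its one-register marginal, and define
$$y_a=\operatorname{tr}(\omega_1T_a),\qquad\Gamma=\langle O_1\rangle_\omega-\|y\|^2 .$$
We claim that
$$\mathbb E|\hat O_i-\langle O_i\rangle_\omega|\le2/\sqrt r,\qquad\mathbb E|\Gamma|=O\big(\sqrt{\log^3d/r}\big). \tag{7}$$

For the first bound, imagine $r$ more Hadamard tests of $O_i$ on unused registers, with mean $\hat O_i'$. The $2r$ outcomes are exchangeable signs, so $\mathbb E(\hat O_i-\hat O_i')^2\le4/r$. The conditional mean of $\hat O_i'$ given the record is $\langle O_i\rangle_\omega$. Jensen's inequality gives the bound.

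For the second, let $I_h$ be the mutual information, in $\omega$, between one register and the outcome of measuring $T_h$ on another. A register shares at most $\ln d$ information with any classical data. The chain rule and the random choice of $j$ therefore give $\mathbb E I_h\le(\ln d)/r$.

By Pinsker's inequality, the covariance of $T_h$ on two registers is at most $\|T_h\|^2\sqrt{2I_h}$ in absolute value. Its average over $h$ is $\Gamma$. Since $\sum T_a^2\preceq I$, the matrix Gaussian bound [24] gives $\Pr(\|T_h\|\ge s)\le2de^{-s^2/2}$. Thus $\mathbb E\|T_h\|^4=O(\log^2d)$, and Cauchy–Schwarz completes (7).

By Markov's inequality, outside a set of records of probability $\eta/2$ we have $|\Gamma|\le\zeta$ and $|\hat O_i-\langle O_i\rangle_\omega|\le\zeta$ for all $i$. Fix an accepted record with these properties. Then $\|y\|^2\ge4g^2-3\zeta$. Put $z=y/\|y\|$ and $\zeta'=\sqrt\zeta/g$.

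**The state is nearly a product.** Let $\Psi$ purify $\omega$ and let $n=\lceil1/\zeta\rceil$. Let $\bar Z$ and $\bar T_a$ be the averages of $Z_j$ and $T_a^{(j)}$ over $n$ registers. Expanding the squares gives
$$\|\bar Z\Psi\|^2\le|\langle O_2\rangle_\omega|+1/n\le3\zeta,$$
$$\|(\bar Z-V_y)\Psi\|^2\le\sum_a\|(\bar T_a-y_a)\Psi\|^2\le|\Gamma|+1/n\le2\zeta .$$
It follows that
$$\tfrac12\|y\|^2\big(1-\langle z|\omega_1|z\rangle\big)=\|V_y\Psi\|^2\le10\zeta .$$
By a union bound, every $s$-register marginal of $\omega$ is within $O(\sqrt s\,\zeta')$ of $[z^s]$.

**The vector is nearly stable.** The vector $y$ is $\Delta^\dagger$ applied to the vectorization of $\omega_1$. Hence $\|y-T_zz\|\le\|\omega_1-[z]\|_F=O(\zeta')$. With $\lambda=\lambda_z$, this gives
$$\|T_zz-\lambda z\|=O(\zeta'),\qquad\hat\lambda=\lambda+O(\zeta'),\qquad\lambda\ge2g-O(\zeta').$$

Suppose some $\mu_i>\lambda/2-3g/4$. Then $\mu_i\ge g/5$, and
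$$\mu_i^2\varphi_\lambda(\mu_i)\ge\frac{g^2}{25}\Big(1+\frac{g^2}6\Big)^J\varphi_\lambda(\lambda/2-g)\ge3\varphi_\lambda(\lambda/2-g).$$
We have $\varphi_\lambda(\lambda/2-g)\ge3^{-J}$, while all approximation errors are $O(J\zeta')$. So (5) contradicts (6).

Thus $z$ has margin at least $3g/2$. Lemma 2(a) gives $x\in\mathcal E_g$ within $O(\zeta'/g)$ of $z$. The last $t$ registers are then within $O(\sqrt t\,\zeta'/g)\le\eta/2$ of $[x^t]$. Averaging over records proves (b), because the additional measurements do not change the average state of these registers. ∎

### A.3 Proof of Theorem 3

Let $\sigma_i\delta_i$ be the largest Frobenius norm of the three contractions of $\mathcal A-\mathcal X$ with $u_i$, $v_i$ or $w_i$. Orthonormality gives $\sum q_i\delta_i^2\le3\epsilon^2$. Let $I=\{i:\delta_i\le c/\kappa^2\}$. The other indices have total weight $O(\kappa^2\epsilon)$.

For $i\in I$ we have $\sigma_i\le2\alpha$. The vector $(u_i,v_i,w_i)/\sqrt3$ has residual $O(\delta_i)$ and margin at least $4g-O(\delta_i)$. Lemma 2(a) supplies the required stable triple of $\mathcal A$.

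The first register of $|\mathcal A\rangle$ is within $O(\epsilon)$ of $\sum q_i[u_i]$. By linearity it suffices to treat the input $u_i$ with $i\in I$. Lemma 3, applied to the flattenings, implements the splits
$$u_i\mapsto v_i\otimes w_i,\qquad v_i\mapsto u_i\otimes w_i,\qquad w_i\mapsto u_i\otimes v_i$$
and the reverse merges. Each has error $O(\kappa\delta_i+\epsilon)$, and the circuits do not depend on $i$.

Label the blocks $1,2,3$ by the nonzero elements of $\mathbb Z_2^2$. Splits and merges preserve the sum of the labels. Any string of length $m$ whose sum is the first label reduces to that label in $O(m)$ moves. If two letters differ, merge them. If the string is constant and longer than one, shorten it by $(a,a,a)\to(b,c,a,a)\to(c,c,a)\to(c,b)$.

Take $m=m_0(\epsilon)$ and prepare the uniform superposition of these strings. Controlled on the string, run its reduction backwards on the input. Erase the string using the block labels of the outputs. Up to error $O(m\kappa(\delta_i+\epsilon))$, the result is
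$$\frac12\sum_\psi\psi(1)\,x_\psi^m,\qquad x_\psi=\frac{(\psi(1)\tilde u_i,\ \psi(2)\tilde v_i,\ \psi(3)\tilde w_i)}{\sqrt3},$$
where $\psi$ ranges over the four characters of $\mathbb Z_2^2$.

Each $x_\psi$ lies in $\mathcal E_{2g}$. Lemma 5 therefore replaces $m$ by any $M\ge m$, with additional error $O(\epsilon)$. Take $M=m+O(k+\log(1/\epsilon))$ and measure the block labels. Except with probability $O(\epsilon)$, this leaves $k$ copies of each of $\tilde u_i,\tilde v_i,\tilde w_i$. Averaging the errors with weights $q_i$ gives $O(m\kappa\epsilon)$. ∎

### A.4 Proof of Theorem 4

Theorem 1 samples $u_z$ with $z$ nearly uniform. Let $\chi_j$ be the permutation matrix of predicate $j$. Then $u_z$ is an eigenvector of $\chi_j\chi_1^\top$ with eigenvalue $Nv_z(j)v_z(1)\in\{\pm1\}$. A Hadamard test reads this sign with $O(1)$ oracle calls.

For the lower bound, choose $f_1,f_2,f_3$ uniformly and fix the coins of an algorithm making $q$ queries. Simulate the oracle symbolically. Give a fresh variable to each predicate $1,\dots,3n$, and to each new index that the algorithm introduces. The answer to a query has as its linear form the sum of the two input forms. If an index in the answering mode already has this form, return it. Otherwise return a uniformly random unused index.

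At the end, substitute independent uniform vectors for the variables. Two distinct forms in one mode take the same value with total probability $O((q+n)^2/N)$. Each transcript and assignment without such a collision is at least as likely in the real experiment as in the symbolic one. The two experiments are therefore within $O((q+n)^2/N)$ in total variation.

In the symbolic experiment the output is independent of $f_2(1),\dots,f_2(3n)$. It matches a given $z\ne0$ and global sign with probability $2^{-3n}$. The success probability is thus at most $2^{1-2n}+O((q+n)^2/N)$, which forces $q=\Omega(\sqrt N)$. ∎
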